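# No Law without Symmetry: A Converse Noether Theorem for Momentum Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Noether's theorem turns symmetries of a neural network into quantities conserved by momentum training. We prove a converse that is tied to no architecture, damping schedule or mirror geometry. Consider any analytic model, and call a direction in parameter space *flat* if it changes the cost of no sample to first order. Suppose that the spaces of flat directions at three parameter values are linearly independent (a weaker condition suffices). Then every conservation law is, near generic states, a function of the Noether charges of the affine symmetries shared by the model and the Bregman divergence of the optimizer. These symmetries need not be known in advance, since the proof constructs them from the law. Some hypothesis is unavoidable: an octonionic model with 16 parameters has a conservation law and no Noether charge. For the entropic geometry used in nonnegative matrix factorization, we also prove that no analytic model without translation symmetry has a nonconstant law.

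## 1. Introduction

A conservation law records what training cannot change, whatever the data. Symmetries are the standard source of such laws. We ask whether, for momentum dynamics, they are the only source.

**Conservation laws of momentum flows.** Gradient flow preserves balancedness between layers (Du et al., 2018), and Marcotte et al. (2023) introduced a Lie-algebraic method to decide whether such a list is complete. With momentum, rotational symmetries give angular momenta instead (Głuch & Urbanke, 2021; Tanaka & Kunin, 2021). Marcotte et al. (2024) developed the general framework for momentum. They determined all Euclidean laws of two-layer linear networks and of bias-free two-layer ReLU networks. Their conclusions for deeper networks and for mirror geometries rest on computer algebra for small sizes.

**Symmetries and completeness.** Complete lists for gradient flow are now known for many building blocks (Marcotte et al., 2025; Tran et al., 2026). Zhao et al. (2025) ask whether all conserved quantities originate from known symmetries. For gradient flow, the gradient of a law generates a symmetry, possibly nonlinear (Nguyen & Montúfar, 2026). For momentum, the analogous construction depends on the velocity and gives no transformation of the parameters.

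The closest work to ours is that of Yi & You (2026). They show that two rank conditions at a single point make the lists of laws of several Euclidean training rules complete, heavy ball included, and they verify these conditions for deep Transformers. We do not claim these Euclidean lists as new, nor that either criterion contains the other.

**Tools from geometry and control.** Polynomial integrals of free Euclidean motion are polynomials in linear and angular momenta (Thompson, 1986). The corresponding isometries need not preserve the model, and this is the difficulty we have to overcome. Our proof uses minimal polynomial bases (Forney, 1975). It is guided by the theory of vector bundles that are trivial on lines (Okonek et al., 1980). The three-point condition is reminiscent of the type number of Allendoerfer (1939). Our main counterexample rests on the inhomogeneity of the octonionic Hopf fibration (Gluck et al., 1986; Radeschi, 2014).

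**Contributions.** We prove a **converse Noether theorem for arbitrary thin analytic models in every analytic mirror geometry** (Theorem 3.2). Thinness involves only first derivatives of the model. It names no candidate symmetry and allows nonlinear ones. The conclusion reduces the search for all laws to one linear system. We show that **the converse fails without a hypothesis** (Proposition 3.4). We explain the **loss of conservation** for ReLU networks: among separable potentials, only the logarithmic barrier keeps the laws of neuron rescalings (Corollary 4.2). Finally, we prove that **entropic momentum has no law for any model** without translation symmetry, thin or not (Theorem 4.3).

## 2. Conservation Laws for Momentum Flows

### 2.1 Momentum dynamics

Let $\Theta\subseteq\mathbb R^D$ be open and convex. Given a model $g$ and a loss $\ell$, a sample $(x,y)$ has cost $f(\theta)=\ell(g(\theta,x),y)$. Let $\mathcal F$ be the family of these costs, which we assume real analytic on $\Theta$. A dataset $Z$ is a finite list of samples, and $\mathcal E_Z$ is the sum of their costs.

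Let $\psi$ be analytic on an open convex subset of $\mathbb R^D$, with positive definite Hessian, and put $\omega=(\nabla\psi)^{-1}$. Given smooth positive functions $\gamma,\beta$ on an open time interval, we study the flow of Wibisono et al. (2016):
$$
\dot\theta=\gamma(t)(w-\theta),\qquad \dot p=-\beta(t)\nabla\mathcal E_Z(\theta),\qquad p=\nabla\psi(w). \tag{1}
$$
We use the time variable $s=\exp(-\int^t\gamma)$. A *state* is a triple $(s,\theta,p)$, and its velocity is
$$
q:=\frac{\mathrm d\theta}{\mathrm ds}=\frac{\theta-w}{s}.
$$

**Euclidean geometry.** Take $\psi=\frac12\|\cdot\|^2$, a positive strictly decreasing solution $s$ of $\ddot s+\tau(t)\dot s=0$, and $\gamma=1/\beta=-\dot s/s$. Then (1) becomes $\ddot\theta+\tau(t)\dot\theta=-\nabla\mathcal E_Z(\theta)$. Locally in time, this covers every smooth damping $\tau$. Heavy ball corresponds to $s=e^{-\tau t}$ and the Nesterov flow to $s=t^{-2}$.

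**Entropic geometry.** Take $\psi(w)=\sum_i(w_i\log w_i-w_i)$, $\gamma=\tau$ and $\beta=1$. We obtain the mirror flow of Marcotte et al. (2024),
$$
\ddot\theta+\tau\dot\theta=-\operatorname{diag}(\dot\theta+\tau\theta)\nabla\mathcal E_Z(\theta).
$$

### 2.2 Conserved functions

A *conservation law* is a $\mathcal C^1$ function on an open set of states that is constant along all solutions of (1) in this set, for all datasets. Introduce the vector fields
$$
\chi_0=\partial_s+\langle q,\nabla_\theta\rangle,\qquad \chi_f=\langle\nabla f(\theta),\nabla_p\rangle\quad(f\in\mathcal F),
$$
and let $\mathfrak L$ be the Lie algebra they generate. The following characterization is essentially that of Marcotte et al. (2024). See Appendix A for a proof.

**Proposition 2.1.** *A $\mathcal C^1$ function $h$ is a conservation law if and only if $\chi_0h=0$ and $\chi_fh=0$ for all $f\in\mathcal F$. It is then annihilated by all of $\mathfrak L$.*

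### 2.3 From symmetries to conservation laws

**Definition 2.2.** The space of *flat directions* at $\theta$ is
$$
N_\theta=\{v\in\mathbb R^D:\langle\nabla f(\theta),v\rangle=0\text{ for all }f\in\mathcal F\}.
$$
An *affine symmetry* is a field $X(\theta)=B\theta+c$ with $X(\theta)\in N_\theta$ for all $\theta\in\Theta$. It is *compatible* if the function $\kappa_X(w)=\langle X(w),\nabla\psi(w)\rangle$ is affine. In that case we extend $\kappa_X$ affinely to $\mathbb R^D$. Compatible affine symmetries form a vector space $\mathfrak k$.

Compatibility says that the flow of $X$ preserves the Bregman divergence of $\psi$. In Euclidean geometry, it says that $B$ is skew-symmetric. The direct Noether theorem reads as follows (see Appendix A).

**Proposition 2.3.** *For each $X\in\mathfrak k$, the charge*
$$
Q_X=s^{-1}\big(\langle X(\theta),p\rangle-\kappa_X(\theta)\big) \tag{2}
$$
*is a conservation law.*

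In Euclidean geometry $Q_X=-\langle X(\theta),q\rangle$, which is a constant multiple of $\exp(\int^t\tau)\langle X(\theta),\dot\theta\rangle$.

## 3. Finding All Conservation Laws

### 3.1 Thin models

Our hypotheses say that flat directions change enough from one point to another.

**Definition 3.1.** A pair $(\theta,u)\in\Theta\times\mathbb R^D$ is *spanning* if no nonzero vector lies in $N_{\theta+tu}$ for all small $t$.

The model is *thin* if there are $\theta\in\Theta$, $u,v\in\mathbb R^D$ and finitely many pairs of points $\theta_j=\theta+r_ju$, $\theta_j'=\theta+r_j'v$ of $\Theta$ such that
$$
N_{\theta_j}\cap N_{\theta_j'}=\{0\}\ \text{ for all }j,\qquad \bigcap_j\big(N_{\theta_j}+N_{\theta_j'}\big)=\{0\}. \tag{3}
$$
Such a configuration is called a *witness*.

A thin model has a spanning pair, given by a line through $\theta_1$ and $\theta_1'$. The simplest test for thinness is the **three-point condition**:
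$$
\text{for some }\theta^1,\theta^2,\theta^3\in\Theta,\text{ the sum }N_{\theta^1}+N_{\theta^2}+N_{\theta^3}\text{ is direct.} \tag{4}
$$
Indeed, the three pairs of vertices then form a witness, with $\theta=\theta^2$, $u=\theta^1-\theta^2$ and $v=\theta^3-\theta^2$.

Conditions (3) and (4) can be checked on any spaces that contain the $N_\theta$. For instance, it suffices that the kernels of the Jacobian of the model on a finite sample be independent at three points.

### 3.2 The converse Noether theorem

Let $\Theta_*$ be the set of $\theta$ that belong to some spanning pair. Our main result is proved in Appendix B.

**Theorem 3.2 (Converse Noether theorem).** *Assume one of the following.*

- *(a) The model is thin.*
- *(b) There is a spanning pair, and at some $\theta$ every flat direction is the value of an affine symmetry.*

*Then $\Theta_*$ is open and dense. Let $\psi,\gamma,\beta$ be arbitrary, and let $X_1,\dots,X_K$ be a basis of $\mathfrak k$. At every state with $\theta\in\Theta_*$, the charges $Q_{X_1},\dots,Q_{X_K}$ have independent differentials. Every conservation law defined near such a state has the form*
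$$
h=\Phi(Q_{X_1},\dots,Q_{X_K})
$$
*on a smaller neighborhood, with $\Phi$ of class $\mathcal C^1$. On a dense open set of states, the values of $\mathfrak L$ span a space of dimension $2D+1-K$.*

Thus all laws are generated by laws that are affine in $p$ and carry the same time factor $1/s$. They are found by solving the equations of Definition 2.2, which are linear in $(B,c)$. Under (a), the remaining flat directions may be nonlinear or unknown, and they contribute nothing.

The proof has three steps. A law singles out a subspace of each $N_\theta$, and we first show that these subspaces are transported affinely along straight lines. Next, any nonlinearity in the dependence of this transport on the direction produces a vector forbidden by (3). This yields affine symmetries. Finally, we show that they are compatible and that the law is a function of their charges.

### 3.3 Complements in Euclidean geometry

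Write $N_\infty=\bigcap_\theta N_\theta$ for the space of *translation symmetries*. The next proposition, proved in Appendix C, widens the scope of the theorem.

**Proposition 3.3.** *Let $\psi=\frac12\|\cdot\|^2$.*

1. *Neither the laws nor $\mathfrak k$ change when $\mathcal F$ is replaced by its closure under $(f,f')\mapsto\langle\nabla f,\nabla f'\rangle$. It therefore suffices to check (a) or (b) for this closure.*
2. *Suppose that the model induced on $N_\infty^\perp$ satisfies (a) or (b). Near generic states, the laws are the functions of its charges and of the components of $w$ and $q$ in $N_\infty$.*
3. *Let $\Theta=\mathbb R^D$, let $\ell$ be the square loss, and fix $\mu\in(0,1)$ and $\eta>0$. Consider the stochastic heavy ball iteration*
$$
\theta_{k+1}=\theta_k+\mu(\theta_k-\theta_{k-1})-\eta\nabla f_k(\theta_k).
$$
*Let $h_k$ be analytic functions on $\mathbb R^{2D}$ with $h_{k+1}(\theta_k,\theta_{k+1})=h_k(\theta_{k-1},\theta_k)$ for all $k\ge1$, all $(\theta_{k-1},\theta_k)$ and all $f_k\in\mathcal F$. Under (a) or (b), near any pair with $\theta_k\in\Theta_*$, $h_k$ is a function of the quantities $\mu^{-k}\langle X(\theta_k),\theta_k-\theta_{k-1}\rangle$, $X\in\mathfrak k$.*

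The operation in item 1 corresponds to the symmetric product of mechanical control theory (Lewis & Murray, 1997). Applied to the outputs, it gives the neural tangent kernel and its hierarchy (Huang & Yau, 2020). Only directions invisible to these kernels need to be counted as flat.

### 3.4 Laws without symmetry

Neither the second condition in (3) nor either half of (b) can be dropped. See Appendix D for a proof.

**Proposition 3.4.** *Consider the square loss and Euclidean geometry.*

1. *Let $P_0,\dots,P_8$ be the anticommuting symmetric involutions of $\mathbb O^2=\mathbb R^{16}$ whose quadratic forms are the coordinates of $(u,v)\mapsto(|u|^2-|v|^2,\,2u\bar v)$. Let $g(\theta,x)=\sum_ix_i\langle P_i\theta,\theta\rangle$. Then $N_\theta\cap N_{\theta'}=\{0\}$ for generic $\theta,\theta'$, and $\mathfrak k=\{0\}$. Yet there is a nonconstant polynomial law.*
2. *Let $g(U,x)=UU^*x$ with $U\in\mathbb C^{2\times4}$. At generic $U$, all flat directions are values of elements of $\mathfrak k$. Yet some polynomial law is not a function of the charges on any open set.*

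## 4. Conservation for Neural Networks

### 4.1 Architectures with changes of basis

Flat directions of a network can usually be read off from blocks of weights, on which they act by a change of basis. This is enough for thinness, whatever they do to the other weights. The results of this section are proved in Appendix E.

**Corollary 4.1.** *Let $W_1,\dots,W_J$ be blocks of parameters, with $W_j\in\mathbb R^{r_j\times d_j}$ and $d_j\ge3r_j$. Suppose that on some open set every nonzero flat direction has a nonzero component on one of these blocks, and that its first such component has the form $AW_j$. Then (4) holds, and Theorem 3.2 applies in every mirror geometry.*

As an illustration, take a bias-free pre-norm Transformer with RMS normalization. Suppose that its flat directions are the usual ones: rotations of the residual stream, changes of basis within heads, and rescalings of gains. Order the blocks as follows:

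1. the output matrix of one feed-forward layer;
2. the transposed output matrices of the heads;
3. the transposed columns of the value, feed-forward input and unembedding matrices;
4. the query matrices.

The corollary applies when $d_{\rm ff}\ge3d$, $d\ge3d_{\rm head}$, and these columns have at least three entries. With trained gains, the rotations act nonlinearly (Yi & You, 2026), which makes no difference to the argument.

### 4.2 MLP and ICNN: separable geometries

For a ReLU network, we take for $\Theta$ a ball and for $\mathcal F$ the costs of the samples whose activation pattern is constant on $\Theta$. A law of the full network is in particular a law for $\mathcal F$.

**Corollary 4.2.** *Consider a fully connected ReLU network of any depth, with biases, whose input and hidden widths are at least two. Suppose that its flat directions on $\Theta$ are the neuron rescalings. Let $\psi(w)=\sum_i\psi_i(w_i)$. Then Theorem 3.2 applies, and $\mathfrak k$ consists of the rescalings that move only coordinates $i$ for which $\psi_i(w_i)=-c_i\log|w_i|$ up to an affine function.*

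For two layers and the square loss, the assumption holds near generic parameters (Marcotte et al., 2023). No law survives when Euclidean and entropic coordinates are mixed, as in input convex neural networks (ICNN).

In contrast, take $\psi=-\sum_i\log w_i$ and constant $\gamma=\tau$. Each rescaling $X(\theta)=(\lambda_i\theta_i)_i$ then gives the law
$$
e^{\tau t}\sum_i\lambda_i\frac{\dot\theta_i}{\dot\theta_i+\tau\theta_i},
$$
and these laws are complete.

### 4.3 NMF: entropic geometry for arbitrary models

For several standard potentials, thinness is not needed.

**Theorem 4.3.** *Let $\omega$ act coordinatewise as one of the following maps:*

- *$\exp$ (Shannon entropy);*
- *$\sinh$ (hyperbolic entropy);*
- *$p\mapsto p^\lambda$ on $p>0$, where $\lambda>0$ is not an integer (power potentials).*

*For every analytic model with $N_\infty=\{0\}$, all conservation laws of (1) are locally constant.*

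The model $UV^\top x$ with the square loss has no translation symmetry. Hence momentum for nonnegative matrix factorization (NMF) has no law at any size or rank. Marcotte et al. (2024) had observed this by computer algebra for widths up to six.

## Conclusion

For thin models, the conservation laws of momentum training are exactly the functions of the charges of the symmetries shared by the model and the optimizer. Our hypotheses are not necessary. Very wide linear layers violate them, although their charges are complete (Marcotte et al., 2024). Proposition 3.4 shows that a classification for all models in Euclidean geometry must include laws of a different nature, and we leave that classification open.

## A. Proofs of Propositions 2.1 and 2.3

*Proof of Proposition 2.1.* Along (1),
$$
\frac{\mathrm dh}{\mathrm ds}=\chi_0h+\frac{\beta}{\gamma s}\,\langle\nabla\mathcal E_Z(\theta),\nabla_ph\rangle .
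$$
The stated conditions are therefore sufficient. For necessity, compare the dataset made of one sample with the dataset made of two copies of it.

If two smooth fields $\chi,\chi'$ annihilate $h$, then $[\chi,\chi']h=\chi(\chi'h)-\chi'(\chi h)=0$ as a distribution. The left side is a continuous function, so it vanishes everywhere. Induction gives the last claim. ∎

*Proof of Proposition 2.3.* We have $\chi_fQ_X=s^{-1}\langle X,\nabla f\rangle=0$. Along an integral curve of $\chi_0$, the quantities $p,w,q$ are constant and $\theta=w+sq$. For any affine field $X(\theta)=B\theta+c$, compatible or not,
$$
s^{-1}\langle X(\theta),p\rangle=s^{-1}\kappa_X(w)+\langle Bq,p\rangle. \tag{5}
$$
If $\kappa_X$ is affine, this gives $Q_X=\langle Bq,p\rangle-\langle\nabla\kappa_X,q\rangle$, which is constant along the curve. ∎

## B. Proof of Theorem 3.2

### B.1 Genericity and reduction to analytic laws

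We repeatedly use the following fact.

**(G)** *Consider a homogeneous linear system in finitely many unknowns, whose coefficients are analytic on a connected manifold. The set where it has only the zero solution is open. If this set is nonempty, it is dense.*

Indeed, this set is the union of the sets where the maximal minors do not vanish. We apply (G) to three systems.

- A pair $(\theta,u)$ is spanning when the equations $\partial_t^k\langle\nabla f(\theta+tu),a\rangle|_{t=0}=0$, for $k\ge0$ and $f\in\mathcal F$, force $a=0$. So spanning pairs are open and dense, and so is $\Theta_*$. For fixed $\theta\in\Theta_*$, the pair $(\theta,u)$ is spanning for a dense set of $u$.
- A configuration is a witness when the system $c=a_j+a_j'$, $a_j\in N_{\theta_j}$, $a_j'\in N_{\theta_j'}$ has only the zero solution. Configurations with a given number of pairs form an open set. This set is connected, as one sees by shrinking $u$ and $v$ to zero. Under (a), witnesses are open and dense in it.
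- Every flat direction at $\theta$ is the value of an affine symmetry when no nonzero $a\in N_\theta$ is orthogonal to all these values. Under (b), this holds for a dense set of $\theta$.

**Lemma B.1.** *An affine symmetry that vanishes at a point $\theta\in\Theta_*$ is zero.*

*Proof.* Let $B$ be its linear part. Then $tBu\in N_{\theta+tu}$ for small $t$. So $Bu\in N_{\theta+tu}$ for small $t$, including $t=0$ by continuity. Hence $Bu=0$ whenever $(\theta,u)$ is spanning, and $B=0$. ∎

Since $\nabla_pQ_X=X(\theta)/s$, the charges have independent differentials when $\theta\in\Theta_*$. The rest of this appendix establishes the following statement.

**Proposition B.2.** *Assume (a) or (b). If $h$ is an analytic law on a nonempty open set, then $\mathrm dh\in\operatorname{span}\{\mathrm dQ_X:X\in\mathfrak k\}$ on a nonempty open subset.*

*Proof of Theorem 3.2, given Proposition B.2.* Let $R$ be the maximal dimension of the values of $\mathfrak L$. The state space is connected, so $R$ is attained on a dense open set. The charges show that $2D+1-R\ge K$.

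Near a point of this set, the analytic Frobenius theorem gives $2D+1-R$ analytic laws with independent differentials. Apply Proposition B.2 to each of them in turn, shrinking the domain each time. This gives $2D+1-R\le K$.

Hence the $\mathrm dQ_{X_i}$ span the annihilator of $\mathfrak L$ on a dense open set. By Proposition 2.1, any $\mathcal C^1$ law $h$ satisfies
$$
\mathrm dh\wedge\mathrm dQ_{X_1}\wedge\dots\wedge\mathrm dQ_{X_K}=0
$$
on that set, and on its whole domain by continuity. Near a state with $\theta\in\Theta_*$, complete the charges to local coordinates. Then $h$ does not depend on the added coordinates. ∎

### B.2 The directions seen by a law

Let $h$ be an analytic law. Choose a state $(s_*,\theta_*,p_*)$ in its domain, with velocity $q_*$, such that $(\theta_*,q_*)$ is spanning. We call $e=(s,\theta)$ an *event*.

Choose open balls $\mathcal U$, $\mathcal P$, $\mathcal V$ centered at $(s_*,\theta_*)$, $p_*$, $q_*$, with $\mathcal U\times\mathcal P$ in the domain of $h$. Shrink $\mathcal U$ and $\mathcal V$ so that, for all $(s,\theta)\in\mathcal U$ and $q\in\mathcal V$,
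$$
(\theta,q)\text{ is spanning},\qquad \nabla\psi(\theta-sq)\in\mathcal P.
$$
An *admissible segment* is the nonempty intersection of $\mathcal U$ with a line of direction $(1,q)$, where $q\in\mathcal V$. Along it, $w=\theta-sq$ and $p=\nabla\psi(w)\in\mathcal P$ are constant. With this value of $p$, the segment is an integral curve of $\chi_0$.

For $e\in\mathcal U$ and $k\ge1$, define
$$
S_e=\operatorname{span}\{\nabla_ph(e,p):p\in\mathcal P\},\qquad T_k(e,p)=s^k\,\nabla_p^kh(e,p).
$$
The equations $\chi_fh=0$ give $S_e\subseteq N_\theta$.

Fix $p\in\mathcal P$. By analyticity, a vector is orthogonal to $S_e$ if and only if its contractions with all the symmetric tensors $T_k(e,p)$ vanish. Therefore, for each single $p\in\mathcal P$,
$$
S_e\text{ is the smallest subspace }S\text{ such that }T_k(e,p)\in S^{\otimes k}\text{ for all }k. \tag{6}
$$

### B.3 Transport along lines

We call a vector field along an admissible segment *flat* if its value at each event $(s,\theta)$ lies in $N_\theta$.

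**Lemma B.3.** *Let $L$ be an admissible segment.*

1. *An affine flat field along $L$ is determined by its value at one event.*
2. *There is a space $\mathcal J_L$ of affine flat fields along $L$ such that evaluation $\mathcal J_L\to S_e$ is an isomorphism for each $e\in L$.*
3. *In the frame given by any basis of $\mathcal J_L$, the tensors $T_k$ have constant coefficients along $L$.*

*In particular, $S_{e_3}\subseteq S_{e_1}+S_{e_2}$ whenever $e_1,e_2,e_3\in L$ and $e_1\ne e_2$.*

*Proof.* **A degree bound.** In the coordinates $(s,p,q)$ we have $\chi_0=\partial_s$, so locally $h=H(p,q)$. The operator $s\nabla_p$, taken at fixed $(s,\theta)$, becomes $s\nabla_p-\partial\omega(p)\nabla_q$ in these coordinates. Apply it $k$ times to $H$. This shows that along $L$, the tensor $T_k$ is locally a polynomial in $s$ of degree at most $k$. By analyticity, it is a single such polynomial on all of $L$.

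**A minimal basis.** Let $\mathcal M\subseteq\mathbb R[s]^D$ be the module of polynomial fields that are flat along $L$. If $rv\in\mathcal M$ for a nonzero polynomial $r$ and some $v\in\mathbb R[s]^D$, then $v\in\mathcal M$ by continuity. By the spanning property, $\mathcal M$ contains no nonzero constant. An affine element of $\mathcal M$ that vanishes at $s_0$ has the form $(s-s_0)b$ with $b$ constant, so it is zero. This proves item 1.

The quotient $\mathbb R[s]^D/\mathcal M$ is torsion-free, hence free. So $\mathcal M$ is free, and each of its bases extends to a basis of $\mathbb R[s]^D$. Choose a basis $v_1,\dots,v_n$ of $\mathcal M$ with minimal sum of degrees. It has three properties.

- Its values at each $s$ are independent, since it extends to a basis of $\mathbb R[s]^D$.
- Its leading coefficients are independent. Otherwise, a relation among them would let us lower the degree of an element of highest degree in that relation.
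- Each $v_i$ has degree at least one.

**Expansion of $T_k$.** Expand $T_k$ in an extended basis of $\mathbb R[s]^D$. Contracting all slots but one with elements of the dual basis gives a polynomial field with values in $S_e\subseteq N_\theta$, that is, an element of $\mathcal M$. Hence only $v_1,\dots,v_n$ occur in the expansion:
$$
T_k=\sum_{i_1,\dots,i_k\le n}c_{i_1\dots i_k}(s)\,v_{i_1}\otimes\dots\otimes v_{i_k},\qquad c_{i_1\dots i_k}\in\mathbb R[s].
$$
Tensor products of the leading coefficients are independent, so the terms of highest degree cannot cancel. Every nonzero term thus satisfies
$$
\deg c_{i_1\dots i_k}+\sum_{j=1}^k\deg v_{i_j}\le k .
$$
Its coefficient is therefore constant, and all its factors have degree one.

Let $\mathcal A$ be the real span of the $v_i$ of degree one. We have shown that $T_k$ is the evaluation of a fixed tensor $C_k\in\mathcal A^{\otimes k}$. Let $\mathcal J_L\subseteq\mathcal A$ be the smallest subspace with $C_k\in\mathcal J_L^{\otimes k}$ for all $k$. Evaluation at $e$ is injective on $\mathcal A$, so by (6) it maps $\mathcal J_L$ isomorphically onto $S_e$. This proves items 2 and 3. ∎

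### B.4 Construction of the symmetries

**Lemma B.4.** *There are affine symmetries $Y_1,\dots,Y_m$ and a nonempty open convex set $\mathcal C\subseteq\mathcal U$ such that $Y_1(\theta),\dots,Y_m(\theta)$ is a basis of $S_e$ for each $e=(s,\theta)\in\mathcal C$.*

*Proof.* Let $\rho$ be the radius of $\mathcal V$. Fix $\delta>0$ such that $(s_*,\theta_0)+t(1,q)\in\mathcal U$ whenever $\|\theta_0-\theta_*\|<\delta$, $0\le t\le4\delta$ and $q\in\mathcal V$. Using Section B.1, choose $\theta_0$ within $\delta$ of $\theta_*$ as follows.

- Under (a), take a witness based at $\theta_0$, with $u,v$ at distance less than $\rho/5$ from $q_*$, with all $r_j\in(\delta,2\delta)$, and with all $r_j'\in(3\delta,4\delta)$.
- Under (b), take $\theta_0$ where every flat direction is the value of an affine symmetry.

Put $e_0=(s_*,\theta_0)$ and fix $a\in S_{e_0}$. By Lemma B.3, for each $q\in\mathcal V$ there is a unique $b(q)$ such that $a+t\,b(q)$ is flat along the segment $e_0+t(1,q)$. Moreover,
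$$
a+t\,b(q)\in S_{e_0+t(1,q)}. \tag{7}
$$
The vector $b(q)$ is the unique solution of the linear system
$$
\partial_t^k\langle\nabla f(\theta_0+tq),\,a+tb\rangle\big|_{t=0}=0\qquad(k\ge1,\ f\in\mathcal F).
$$
It is therefore linear in $a$, and analytic in $q$ by Cramer's rule. We claim that $b$ is the restriction of a linear map.

Under (b), write $a=X(\theta_0)$ for an affine symmetry $X$ with linear part $B$. Uniqueness gives $b(q)=Bq$.

Under (a), take $q_1,q_2$ at distance less than $\rho/5$ from $q_*$. Put $q_3=(q_1+q_2)/2$ and
$$
c=b(q_3)-\tfrac12b(q_1)-\tfrac12b(q_2).
$$
For $t_1\in(\delta,2\delta)$ and $t_2\in(3\delta,4\delta)$, define $t_3$ and three events by
$$
\frac1{t_3}=\frac1{2t_1}+\frac1{2t_2},\qquad e_i=e_0+t_i(1,q_i).
$$
These events are collinear, since $e_3=(t_2e_1+t_1e_2)/(t_1+t_2)$. The velocity of their line is
$$
q_2+\frac{t_1}{t_2-t_1}(q_2-q_1),
$$
whose distance from $q_*$ is less than $\rho/5+2\cdot2\rho/5=\rho$. They thus lie on an admissible segment, and $S_{e_3}\subseteq S_{e_1}+S_{e_2}$.

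The choice of $t_3$ gives
$$
c=\frac{a+t_3b(q_3)}{t_3}-\frac{a+t_1b(q_1)}{2t_1}-\frac{a+t_2b(q_2)}{2t_2}.
$$
By (7), it follows that
$$
c\in S_{e_1}+S_{e_2}\subseteq N_{\theta_0+t_1q_1}+N_{\theta_0+t_2q_2}. \tag{8}
$$
The vector $c$ does not depend on $(t_1,t_2)$. If $(q_1,q_2)$ is close to $(u,v)$, then replacing $(u,v)$ by $(q_1,q_2)$ still gives a witness. Taking $(t_1,t_2)=(r_j,r_j')$ in (8) for all $j$, we deduce from (3) that $c=0$. By analyticity, $c=0$ for all $q_1,q_2\in\mathcal V$.

Thus $b$ is continuous and preserves midpoints, so it is affine. Uniqueness also gives $b(\lambda q)=\lambda b(q)$ for $\lambda$ near one. Hence $b(q)=Bq$ for some matrix $B$, and the claim holds.

In both cases, set $Y_a(\theta)=a+B(\theta-\theta_0)$ and
$$
\mathcal C=\{e_0+t(1,q):0<t<\delta,\ q\in\mathcal V\}.
$$
By (7), each analytic function $\langle\nabla f,Y_a\rangle$ vanishes on an open set, hence on $\Theta$. So $Y_a$ is an affine symmetry. For $e=(s,\theta)\in\mathcal C$, Lemma B.3 shows that $a\mapsto Y_a(\theta)$ is an isomorphism from $S_{e_0}$ to $S_e$. It remains to let $a$ run through a basis of $S_{e_0}$. ∎

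### B.5 Proof of Proposition B.2

On $\mathcal C\times\mathcal P$, put $\nu_i=s^{-1}\langle Y_i(\theta),p\rangle$. For fixed $e$, the linear map $p\mapsto\nu$ is onto $\mathbb R^m$ and has kernel $S_e^\perp$. Since $\nabla_ph\in S_e$ and $\mathcal P$ is convex, we can write
$$
h=F(e,\nu).
$$
Here $F$ is analytic on an open set whose slices at fixed $e$ are convex. Write $\partial_i=\partial/\partial\nu_i$. By the definition of $S_e$, the functions $\partial_1F(e,\cdot),\dots,\partial_mF(e,\cdot)$ are linearly independent. Moreover,
$$
T_k=\sum_{i_1,\dots,i_k}\partial_{i_1}\cdots\partial_{i_k}F\;\,Y_{i_1}(\theta)\otimes\dots\otimes Y_{i_k}(\theta).
$$

Fix $e=(s,\theta)\in\mathcal C$ and $q\in\mathcal V$. Let $L$ be the admissible segment they determine, and let $w=\theta-sq$. The restrictions of the $Y_i$ to $L$ are affine flat fields whose values at $e$ form a basis of $S_e$. By items 1 and 2 of Lemma B.3, they form a basis of $\mathcal J_L$. By item 3, all $\nu$-derivatives of $F$ are constant along $L\cap\mathcal C$. So is $F$ itself, since $\chi_0h=0$.

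By (5), $\mathrm d\nu_i/\mathrm ds=-s^{-2}\kappa_i(w)$ along $L$, where $\kappa_i=\kappa_{Y_i}$. With $e$ and $q$ still fixed, consider the analytic function
$$
\nu'\longmapsto\partial_sF(e,\nu')+\langle q,\nabla_\theta F(e,\nu')\rangle-s^{-2}\sum_i\kappa_i(w)\,\partial_iF(e,\nu').
$$
Its derivative of any multi-index at $\nu'=\nu(e,\nabla\psi(w))$ is the rate of change along $L$ of the corresponding $\nu$-derivative of $F$. All these derivatives vanish, so the function vanishes on the whole slice. We have proved that
$$
\partial_sF(e,\nu')+\langle q,\nabla_\theta F(e,\nu')\rangle=s^{-2}\sum_i\kappa_i(\theta-sq)\,\partial_iF(e,\nu'), \tag{9}
$$
where now $q\in\mathcal V$ and $\nu'$ vary *independently*.

Choose $m$ values of $\nu'$ at which the gradients $\nabla_\nu F(e,\nu')$ are independent, and solve (9) for the numbers $\kappa_i(\theta-sq)$. The solutions are affine in $q$. So each $\kappa_i$ is affine on an open set, hence everywhere by analyticity. This proves that $Y_i\in\mathfrak k$.

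Finally, compare the constant and linear terms in $q$ in (9):
$$
\partial_sF=s^{-2}\sum_i\kappa_i(\theta)\,\partial_iF,\qquad \nabla_\theta F=-s^{-1}\sum_i\partial_iF\,\nabla\kappa_i .
$$
Therefore, on $\mathcal C\times\mathcal P$,
$$
\mathrm dh=\sum_i\partial_iF\;\mathrm d\big(\nu_i-s^{-1}\kappa_i(\theta)\big)=\sum_i\partial_iF\;\mathrm dQ_{Y_i}.
$$
This proves Proposition B.2 and completes the proof of Theorem 3.2. ∎

## C. Proof of Proposition 3.3

**Item 1.** In the coordinates $(s,\theta,q)$, we have $\chi_0=\partial_s+\langle q,\nabla_\theta\rangle$ and $\chi_f=-s^{-1}\zeta_f$, where $\zeta_f=\langle\nabla f,\nabla_q\rangle$. We compute
$$
[\chi_0,\zeta_f]=\langle\nabla^2f\,q,\nabla_q\rangle-\langle\nabla f,\nabla_\theta\rangle,\qquad
[\zeta_{f'},[\chi_0,\zeta_f]]=\zeta_{\langle\nabla f,\nabla f'\rangle}.
$$
So the laws do not change. In particular, each charge $Q_X$ remains a law, which means that $X$ is a symmetry of the enlarged family.

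**Item 2.** The costs depend only on the component of $\theta$ in $N_\infty^\perp$. Use as coordinates the reduced state together with the components of $w$ and $q$ in $N_\infty$. In these coordinates, $\chi_0$ and $\chi_f$ are the fields of the reduced model. By Theorem 3.2, the annihilator of $\mathfrak L$ is generically spanned by the differentials of the added coordinates and of the reduced charges. We conclude as in Section B.1.

**Item 3.** At step $k$, write $(\theta_{k-1},\theta_k)=(w+\mu^{k-1}q,\;w+\mu^kq)$. A sample with zero residual leaves $(w,q)$ unchanged. So $h_k=H(w,q)$ for one analytic function $H$ that does not depend on $k$.

By the choice of the label, $\nabla f_k(\theta_k)$ can be any multiple of $\xi=\nabla g_j(\theta_k,x)$, where $g_j$ is an output coordinate. Such a step moves $(w,q)$ by an arbitrary multiple of $(\mu^k\xi,-\xi)$. Hence
$$
\big\langle s\nabla_wH-\nabla_qH,\;\nabla g_j(w+sq,x)\big\rangle=0
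$$
for all $s=\mu^k$. The left side is analytic in $s\in\mathbb R$, and these values accumulate at zero. The identity thus holds for all $s$, and $H$ is a law of (1). Theorem 3.2 applies, and $Q_X=-\langle X(\theta_k),q\rangle$ is a constant multiple of the stated quantity. ∎

## D. Proof of Proposition 3.4

By Appendix C, a function of $(\theta,q)$ is a Euclidean law if it is invariant under $\theta\mapsto\theta+tq$ and its $q$-derivative along each $\nabla f(\theta)$ vanishes.

**Item 1.** Here $N_\theta$ is the orthogonal complement of the vectors $P_i\theta$. Let $\theta\ne0$ lie in one eigenspace of $P_0$. Then $P_1\theta,\dots,P_8\theta$ form an orthogonal basis of the other eigenspace. So $N_\theta$ lies in the eigenspace of $\theta$. Two nonzero points in opposite eigenspaces give $N_\theta\cap N_{\theta'}=\{0\}$, and (G) extends this to generic pairs.

If $B\theta+c$ belongs to $\mathfrak k$, then $c=0$ and the skew matrix $B$ commutes with every $P_i$. The $256$ ordered products of distinct elements among $P_1,\dots,P_8$ are orthogonal for the trace inner product, so they span all $16\times16$ matrices. Hence $B$ is scalar, and $B=0$.

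For symmetric $P$, let $G_P=\langle P\theta,\theta\rangle\langle Pq,q\rangle-\langle P\theta,q\rangle^2$. Put
$$
\varphi_i=\langle P_i\theta,\theta\rangle,\qquad \pi_i=\langle P_i\theta,q\rangle,\qquad m_{ij}=\langle P_iP_j\theta,q\rangle,
$$
and define
$$
h=G_{\mathrm{Id}}+\sum_iG_{P_i}+\sum_{i<j}m_{ij}^2 .
$$
Since $P_iP_j$ is skew for $i\ne j$, every term is invariant under $\theta\mapsto\theta+tq$. Half the $q$-derivatives of the three summands along $P_k\theta$ are, in order,
$$
\|\theta\|^2\pi_k-\varphi_k\langle\theta,q\rangle,\qquad
\varphi_k\langle\theta,q\rangle+\sum_{i\ne k}\varphi_im_{ik}-\|\theta\|^2\pi_k,\qquad
-\sum_{i\ne k}\varphi_im_{ik}.
$$
The last expression uses that $P_kP_iP_k=-P_i$ for $i\ne k$, and that $P_kP_iP_j$ is skew for distinct indices. The three expressions sum to zero, so $h$ is a law. It vanishes at $q=0$. It is at least $2$ when $\theta$ and $q$ are orthonormal and lie in the same eigenspace of $P_0$.

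**Item 2.** The gradients span the space of matrices $HU$ with $H$ Hermitian. When $U$ has rank two, $N_U$ therefore has dimension $12$. It equals the tangent space at $U$ to the orbit of the isometric right action of $\mathrm U(4)$, which has dimension $16-4$.

Consider the complex $4\times4$ determinant
$$
\Delta=\det\begin{pmatrix}U\\ q\end{pmatrix}.
$$
It is invariant under $U\mapsto U+tq$ and under $q\mapsto q+HU$. So $\operatorname{Re}\Delta$ is a law.

An element of $\mathfrak k$ is a real-linear skew map that commutes with left multiplication by all Hermitian matrices. It thus commutes with multiplication by $\mathrm i$, which is the product of the three Pauli matrices. All charges are therefore invariant under $(U,q)\mapsto e^{\mathrm it}(U,q)$. This map multiplies $\Delta$ by $e^{4\mathrm it}$, and $\operatorname{Im}\Delta\ne0$ on a dense set. Hence $\operatorname{Re}\Delta$ is not a function of the charges on any open set. ∎

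## E. Proofs for Section 4

*Proof of Corollary 4.1.* Choose $\theta^1,\theta^2,\theta^3$ in the open set such that, for each $j$, the $3r_j$ rows of $W_j^1,W_j^2,W_j^3$ are independent. Suppose that $v^1+v^2+v^3=0$ with $v^i\in N_{\theta^i}$ not all zero. Let $j$ be the first block on which one of the $v^i$ has a nonzero component. On this block the relation reads
$$
A^1W_j^1+A^2W_j^2+A^3W_j^3=0.
$$
So all $A^i$ vanish, which is a contradiction. ∎

*Proof of Corollary 4.2.* Order the hidden neurons by layer. Let $W_j$ be the row made of the incoming weights and the bias of neuron $j$. It has at least three entries, and we work on the open set where every $W_j$ is nonzero.

Consider a nonzero rescaling, and let $j$ be the first neuron that it rescales. Its components on earlier blocks vanish, and its component on $W_j$ is a nonzero multiple of $W_j$. So Corollary 4.1 applies.

An affine symmetry agrees with some rescaling at a point of $\Theta_*$, so by Lemma B.1 it is that rescaling. For a rescaling $X(\theta)=(\lambda_i\theta_i)_i$,
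$$
\kappa_X(w)=\sum_i\lambda_iw_i\psi_i'(w_i).
$$
This function is affine if and only if $w_i\psi_i'(w_i)$ is affine whenever $\lambda_i\ne0$. Integrating gives the stated form of $\psi_i$. ∎

*Proof of Theorem 4.3.* Let $h$ be a law, let $f\in\operatorname{span}\mathcal F$, and put $\xi=\nabla f(\theta)$. With coordinatewise products and derivatives, define
$$
R_k=\big\langle\omega^{(k)}(p)\,\xi^k,\nabla_\theta\big\rangle-k\big\langle\nabla^2f\,\big(\omega^{(k-1)}(p)\,\xi^{k-1}\big),\nabla_p\big\rangle .
$$
Direct computation gives
$$
-s[\chi_f,\chi_0]=R_1+\langle\nabla^2f\,\theta,\nabla_p\rangle,\qquad [\chi_f,R_k]=R_{k+1}.
$$
The field $\langle\nabla^2f\,\theta,\nabla_p\rangle$ commutes with $\chi_f$. Hence $R_kh=0$ for all $k\ge2$.

Put $a=\nabla_\theta h$ and $b=\nabla^2f\,\nabla_ph$. Then $R_kh$ is the $k$-th derivative at $t=0$ of
$$
t\longmapsto\sum_i\omega(p_i+t\xi_i)\,(a_i-tb_i).
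$$
This function is therefore affine. It follows that $a=0$ at every state where the $2D+2$ functions
$$
1,\qquad t,\qquad \omega(p_i+t\xi_i),\qquad t\,\omega(p_i+t\xi_i)\qquad(1\le i\le D) \tag{10}
$$
are linearly independent.

We now exhibit such a state. Let $\mathbf e_i$ be the coordinate vectors. Since $N_\infty=\{0\}$, at a generic $\theta$ none of the finitely many vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i\ne j$, is flat. A real vector space is not a finite union of proper subspaces. So there is $f\in\operatorname{span}\mathcal F$ for which the numbers $|\xi_i|$ at this $\theta$ are nonzero and distinct.

For $\exp$ and $\sinh$, the functions (10) are then independent, because exponentials with distinct rates are independent over the polynomials. For the power map, choose $p$ such that the branch points $-p_i/\xi_i$ are distinct. Continuation around the $i$-th branch point multiplies the two functions of index $i$ by $e^{2\pi\mathrm i\lambda}\ne1$ and fixes the others. This again gives independence.

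For this $f$, the Wronskian of (10) at $t=0$ is analytic in $(\theta,p)$. Independence of analytic functions makes their Wronskian nonzero at some small $t$, and shifting $p$ by $t\xi$ moves that point to $t=0$. So the Wronskian is nonzero on a dense set of states, and $\nabla_\theta h=0$ everywhere by continuity.

The equation $\chi_0h=0$ now gives $\partial_sh=0$, so locally $h$ depends only on $p$. Each vector $\nabla_ph(p)$ is then flat on an open set of parameters, hence on $\Theta$ by analyticity. It belongs to $N_\infty=\{0\}$, and $h$ is locally constant. ∎
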